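# Hierarchical Prediction with Abstention: How Often the Optimal Prediction Changes with the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In Structured Output Learning with Abstention, one regression is followed by a pre-image problem that depends on an abstention cost. We ask how cheaply this problem can be solved exactly for all costs at once. We consider the hierarchical abstention-aware loss on label trees, where abstention is forbidden on leaves and on two adjacent nodes. On a tree with $d$ nodes and height $H$, the optimal conditional risk has $O(2^{H/2}d)$ breakpoints and can be computed within a logarithmic factor of that bound. We prove a matching lower bound on the number of breakpoints when $d\ge CH^{H/2}$. For unrestricted height, the worst case lies between $\Omega(d^{1.59})$ and $O(d^{2.33})$. The lower bounds hold for the standard sibling weights and any fixed regret coefficient in $(0,1)$, and they count the times a single node enters or leaves the Bayes abstention set. With $p$ cost parameters, the risk has $(2d)^{O(p)}$ affine pieces. The proofs also give a superlinear lower bound and a polynomial multi-parameter upper bound for parametric closure on trees, two kinds of bound asked for by Eppstein.

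## 1. Introduction

An opinion can be described by a hierarchy of labels, some of which are too ambiguous to predict reliably. Garcia et al. (2018) introduced Structured Output Learning with Abstention (SOLA) so that a predictor can skip such a label and still predict its children. Their learning step does not involve the abstention cost, which enters only in the pre-image problem. They solve that problem by branch and bound, and obtain error–abstention curves by repeating the computation at several costs.

The natural improvement is to compute the whole solution path. For independent binary labels this is easy. The rule of Chow (1970) thresholds a confidence score, so each label leaves the abstention set once as the cost grows. Hierarchies without abstention are also benign: the predictions are rooted subtrees, and any one-parameter affine family of weights has $O(d)$ breakpoints (Carlson & Eppstein, 2006). We show that hierarchy and abstention together behave differently. The number of breakpoints per node can double every two levels of the tree, and it cannot grow faster. On deep trees, one node can be abstained on in $\Omega(d^{1.59})$ separate intervals of costs.

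The closest earlier work is in parametric optimization. Fernández-Baca & Slutzki (1989) and Eppstein (2018) proved polynomial upper bounds for one-parameter problems on trees. Eppstein (2018, Section 1.4) left open both a nonlinear lower bound for the parametric closure problem and polynomial upper bounds for several parameters. The superpolynomial cut and path examples of Carstensen (1983) need graphs of unbounded treewidth. The multi-parameter bounds of Pachter & Sturmfels (2004) need small integer coefficients, whereas ours are arbitrary probabilities. To our knowledge, we give the first superlinear lower bound for parametric independent set and closure on trees, and the first polynomial bound for these problems with a fixed number $p\ge2$ of parameters and real coefficients.

Section 2 fixes the setting. Section 3 gives the upper bounds for one cost, Section 4 the lower bounds, and Section 5 the results for several costs. All proofs are in the supplementary material.

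## 2. Hierarchical Labeling with a Variable Abstention Cost

A *hierarchy* is a tree on $\{0,1,\dots,d\}$ with root $0$ and parent map $\pi$. We do not count the root among its $d$ nodes. Its height $H$ is the largest depth of a node. A labeling $y$ is a binary vector with $y_0=1$ and $y_i\le y_{\pi(i)}$.

A *prediction* is a vector $f\in\{0,1,a\}^d$, extended by $f_0=1$, where $a$ denotes abstention. We impose the constraints that Garcia et al. describe for their opinion experiments:

- if $f_i=1$, then $f_{\pi(i)}\in\{1,a\}$;
- a node and its parent are not both abstained on;
- no leaf is abstained on.

Write $K$ for their abstention coefficient $K_A$ and $\kappa$ for their regret coefficient $K_{A_c}$. Given weights $c_i\ge0$, the Ha-loss is

$$
\Delta(f,y)=\sum_{i=1}^d c_i\Big(K\,1_{\{f_i=a,\ f_{\pi(i)}=y_{\pi(i)}\}}+\kappa\,1_{\{f_i\ne y_i,\ f_{\pi(i)}=a\}}+1_{\{f_i\notin\{y_i,a\},\ f_{\pi(i)}=y_{\pi(i)}\}}\Big).
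$$

The *sibling weights*, used in their experiments, set $c_0=1$ and divide the weight of each node equally among its children.

Fix an input $x$ and let $\mu_i=\mathbb P(y_i=1\mid x)$. The conditional expectation of the $i$-th term is $c_i$ times the following entry.

| | $f_i=0$ | $f_i=1$ | $f_i=a$ |
|---|---|---|---|
| $f_{\pi(i)}=1$ | $\mu_i$ | $\mu_{\pi(i)}-\mu_i$ | $K\mu_{\pi(i)}$ |
| $f_{\pi(i)}=a$ | $\kappa\mu_i$ | $\kappa(1-\mu_i)$ | forbidden |
| $f_{\pi(i)}=0$ | $0$ | forbidden | $K(1-\mu_{\pi(i)})$ |

The pre-image problem is to minimize the sum of these terms, with $\mu$ replaced by an estimate in practice.

Call $\mu$ *valid* if $\mu_0=1$ and $0\le\mu_i\le\mu_{\pi(i)}$. Every valid vector comes from a distribution on labelings: take $y_i=1_{\{u\le\mu_i\}}$ with $u$ uniform on $[0,1]$. A regression estimate can be made valid by projecting it onto the convex hull of the output features, which does not increase its surrogate risk.

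**Definition 1.** For fixed $\mu$ and $\kappa$, let $R(K)$ be the optimal value of the pre-image problem. It is concave and piecewise affine. Let $N$ be its number of breakpoints in $(0,\infty)$.

Thus $N+1$ is the length of the shortest list of predictions that contains an optimal one for every $K>0$.

**Definition 2.** A node *oscillates $M$ times* if there are costs $0<K_0<\dots<K_M$ at which, alternately, every optimal prediction abstains on it and no optimal prediction does.

In that case $N\ge M$. Indeed, if $R$ were affine on $[K_{j-1},K_j]$, a prediction optimal at the midpoint would be optimal at both ends.

## 3. Pre-image for all abstention costs at once

Let $\mu$ be valid and $K,\kappa\ge0$. All entries of the table are then nonnegative, so it is optimal to predict $0$ everywhere below a predicted $0$.

Let $A_i$ and $B_i$ be the least cost of the strict descendants of $i$ when $f_i=1$ and $f_i=a$, respectively. Let $U_i$ and $W_i$ be the least cost of $i$ and its descendants when $f_{\pi(i)}=1$ and $f_{\pi(i)}=a$, respectively. Then

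$$
\begin{aligned}
A_i&=\sum_{j:\,\pi(j)=i}U_j,\qquad B_i=\sum_{j:\,\pi(j)=i}W_j,\\
U_i&=\min\{c_i\mu_i,\ \ c_i(\mu_{\pi(i)}-\mu_i)+A_i,\ \ c_i\mu_{\pi(i)}K+B_i\},\\
W_i&=\min\{\kappa c_i\mu_i,\ \ \kappa c_i(1-\mu_i)+A_i\}.
\end{aligned}\tag{1}
$$

The third option in $U_i$ is absent at leaves, and $R=A_0$. For one cost, this standard dynamic program takes $O(d)$ operations, so branch and bound is not needed under these constraints. Running it on functions of $K$ gives the whole path.

**Theorem 1.** *For every hierarchy, all weights $c_i\ge0$, every $\kappa\ge0$ and every valid $\mu$,*

$$
N\le 5\sum_{i=1}^d2^{\operatorname{depth}(i)/2}\le5\cdot2^{H/2}d
\qquad\text{and}\qquad N\le2d^{\log_25}.
$$

*The function $R$ can be computed with $O(2^{H/2}d\log(2d))$ arithmetic operations and comparisons.*

The proof is in Supplement A. The first bound uses a weighted count of the breakpoints of the pair $(A_i,B_i)$, which grows by a factor of at most $\sqrt2$ per level, up to an additive constant per node. The second adapts the usual separator argument for parametric problems on trees (Fernández-Baca & Slutzki, 1989; Eppstein, 2018).

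## 4. Hierarchies with oscillating abstention

### 4.1 Simulating independent set problems

Let $S$ be a rooted tree whose nodes carry affine weights $w_v(K)$ of either sign. With $z_+=\max(z,0)$, define

$$
F_v=w_v-\sum_{u\text{ child of }v}(F_u)_+ .\tag{2}
$$

This is the usual recursion for maximum-weight independent set. In the subtree of $v$, the quantity $F_v$ is the best weight of an independent set containing $v$ minus the best weight of one avoiding $v$.

The Ha-loss appears far more rigid than (2). Raising $K$ makes every abstention more expensive, and the sibling weights are fixed by the tree. The next theorem shows that it can nevertheless reproduce any instance of (2).

**Theorem 2.** *Fix $\kappa\in(0,1)$. There are constants $K_*,C_1>0$, depending only on $\kappa$, with the following property. Every rooted tree $S$ with $n$ nodes, root $\rho$ and height $t$ is contained in a hierarchy with at most $C_1n$ nodes, height $t+5$ and sibling weights, such that for all affine weights $w_v$ on $S$ there is a valid $\mu$ satisfying, for each $K\in(0,K_*]$:*

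- *if $F_\rho(K)>0$, every optimal prediction abstains on $\rho$;*
- *if $F_\rho(K)<0$, no optimal prediction abstains on $\rho$.*

The proof is in Supplement B. Below each node of $S$ we attach small subtrees that refund its abstention cost exactly, for all $K\le K_*$. Perturbing their probabilities then produces a small multiple of any affine weight.

### 4.2 Lower bounds on the solution path

**Theorem 3.** *Fix $\kappa\in(0,1)$ and use sibling weights. There are constants $C,c>0$, depending only on $\kappa$, such that the following hold.*

*(a) If $H\ge7$ and $d\ge CH^{H/2}$, there are a hierarchy with at most $d$ nodes and height at most $H$, and a valid $\mu$, for which one node oscillates at least $c\,2^{H/2}d$ times.*

*(b) If $d\ge C$, there are a hierarchy with at most $d$ nodes and a valid $\mu$ for which one node oscillates at least $c\,d^{\log_513}$ times. Here $\log_513>1.59$.*

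In the range of (a), the first bound of Theorem 1 is therefore optimal up to a constant factor. Its algorithm is optimal up to a logarithmic factor among those that list the pieces of $R$. By (b), no such algorithm runs in near-linear time on all hierarchies. Since $\mu$ is a true vector of conditional probabilities, the oscillation belongs to the Bayes rule and is not caused by estimation error.

The proof, in Supplement C, iterates a folding map, as in depth separations for neural networks (Montúfar et al., 2014; Telgarsky, 2016). A network can reuse an intermediate value freely, but in a tree each use requires a new copy of a subtree. We construct a map with $2r-1$ folds from $r$ copies and a map with $13$ folds from $5$ copies.

**Corollary 1.** *There are $n$-node trees with affine vertex weights of either sign on which the maximum weight of an independent set has $\Omega(n^{\log_513})$ breakpoints. The same holds for the maximum weight of a downset in a partial order whose cover graph is a tree.*

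The second statement gives the nonlinear lower bound for parametric closure asked for by Eppstein (2018), already at treewidth one.

## 5. Guarantees for several cost parameters

Garcia et al. vary both $K$ and $\kappa$, and their general loss has separate coefficients at each node. Suppose that all coefficients are affine functions of $\theta\in\mathbb R^p$. A *piece* of a function on $\mathbb R^p$ is an affine function that agrees with it on a nonempty open set.

When $p\ge2$, adding two functions can multiply their numbers of pieces. The one-parameter arguments therefore no longer give a polynomial bound, but such a bound still holds.

**Theorem 4.** *Consider a forest with $n\ge1$ nodes, each taking one of $k$ states. Let the cost of an assignment be a sum of node and edge terms, each affine in $\theta\in\mathbb R^p$ or identically $+\infty$, and suppose that some assignment has finite cost. Then the minimum cost has at most*

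$$
(2n)^{p\log_2(3ek^2)}
$$

*pieces. In particular, the optimal value of the Ha-loss pre-image problem has at most $(2d)^{7p}$ pieces, whether or not $\mu$ is valid.*

The proof is in Supplement D. It applies the separator recursion to $p$ forests simultaneously, and uses Helly's theorem to keep their number equal to $p$. It also answers Eppstein's multi-parameter question for bounded treewidth, and a question on polytopes from Section 2 of the same paper.

**Corollary 2.** *The closure problem with $p$ affine parameters, on $n$ elements whose cover graph has treewidth $t\ge1$, has $(2n)^{O(pt)}$ pieces. A polytope in $\mathbb R^p$ given by a formula of Minkowski sums and convex hulls of unions, with $n$ points as leaves, has at most $(4n)^{7p}$ vertices.*

Finally, costs are often selected on validation data under a different criterion, such as the Hamming loss on the predicted nodes. Let $f^\theta(x)$ be the decoded prediction. Break ties lexicographically by the partial derivatives of the cost in $\theta$, and then by a fixed order.

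**Corollary 3.** *For any fixed estimator of $\mu$ and any real-valued criterion $\Lambda$, the class $\{(x,y)\mapsto\Lambda(f^\theta(x),y):\theta\in\mathbb R^p\}$ has pseudo-dimension $O(p\log(2d))$. For each fixed $\kappa\in(0,1)$ and the single parameter $K$, the pseudo-dimension can be at least $\log_2d-O(1)$, with sibling weights and exact conditional probabilities.*

Both corollaries are proved in Supplement E. The passage from pieces to pseudo-dimension follows Balcan et al. (2021).

## 6. Conclusion

On label trees, the SOLA pre-image can be solved for all abstention costs at once, and the worst-case size of the answer is $\Theta(2^{H/2}d)$ when $d\ge CH^{H/2}$. The Bayes abstention sets can be far from nested, so thresholding fixed per-node confidence scores cannot reproduce them in general. Any fixed number of cost parameters still gives only polynomially many pieces.

Our lower bounds concern exact optimality. The oscillations occur at small values of $K$ and involve small differences in risk, so they do not rule out short approximate paths. We have not treated exclusion edges. For unrestricted height, the exact exponent between $\log_513$ and $\log_25$ remains open.

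# Supplementary material

## A. Proof of Theorem 1

**A potential.** The *bend* of a continuous piecewise affine function $\varphi$ at $K$ is $\varphi'(K-)-\varphi'(K+)$. It is nonnegative when $\varphi$ is concave. For $\alpha,\beta\ge0$, put

$$
\omega(\alpha,\beta)=1_{\{\min(\alpha,\beta)>0\}}+1_{\{\alpha>\beta\}}+\sqrt2\,1_{\{\beta>\alpha\}},
$$

$$
\bar\omega(\alpha,\beta)=\max\{\omega(\alpha,\beta),\ \omega(\alpha,0),\ \omega(0,\beta)\}.
$$

Both vanish at $(0,0)$. Their other values are as follows, with the arguments exchanged in the last row.

| | $\alpha>\beta=0$ | $\alpha=\beta>0$ | $\beta>\alpha=0$ | $\alpha>\beta>0$ | $\beta>\alpha>0$ |
|---|---|---|---|---|---|
| $\omega(\alpha,\beta)$ | $1$ | $1$ | $\sqrt2$ | $2$ | $1+\sqrt2$ |
| $\bar\omega(\beta,\alpha)$ | $\sqrt2$ | $\sqrt2$ | $1$ | $1+\sqrt2$ | $2$ |

From the table,

$$
\bar\omega(\beta,\alpha)\le\sqrt2\,\omega(\alpha,\beta),\tag{3}
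$$

$$
\bar\omega(u,\alpha)\le\sqrt2\,1_{\{\alpha>0\}}+1_{\{u>\alpha\}}\quad\text{for }u\ge\alpha,\tag{4}
$$

$$
\sqrt2\,1_{\{\alpha>0\}}+2\cdot1_{\{\beta>\alpha\}}\le\sqrt2\,\omega(\alpha,\beta).\tag{5}
$$

The function $\omega$ is subadditive. Two nonzero pairs have total weight at least $2$. Their sum has weight above $2$ only if its second coordinate exceeds its first. The same then holds for one of the two pairs, so their total weight is at least $1+\sqrt2$.

For concave piecewise affine $A,B$, let $\Psi(A,B)$ be the sum over $K>0$ of $\omega$ applied to their bends at $K$. By subadditivity,

$$
\Psi(A_i,B_i)\le\sum_{j:\,\pi(j)=i}\Psi(U_j,W_j).\tag{6}
$$

**One step of the recursion.** We claim that

$$
\Psi(U_i,W_i)\le\sqrt2\,\Psi(A_i,B_i)+7.\tag{7}
$$

At a leaf, $U_i$ and $W_i$ are constant and there is nothing to prove. Otherwise, let $X$ and $Y$ be the second and third options for $U_i$ in (1). Set

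$$
G=X-Y,\qquad\tilde U=\min(X,Y)=X-G_+,\qquad\tilde W=\kappa c_i(1-\mu_i)+A_i.
$$

At a given $K$, let $\alpha,\beta,u$ be the bends of $A_i,B_i,\tilde U$. Then $\tilde W$ has bend $\alpha$ and $G$ has bend $\alpha-\beta$.

Where $G>0$, we have $u=\beta$, so (3) gives $\bar\omega(u,\alpha)\le\sqrt2\,\omega(\alpha,\beta)$.

Let $E=\{K>0:G(K)\le0\}$. At a point of $E$, the function $G_+$ attains its minimum, so its bend is nonpositive. Hence $u\ge\alpha$, with equality except possibly on the boundary of $E$ in $(0,\infty)$.

The set $E$ has finitely many components, each an interval or a point. If a component is compact, $G$ has negative slope just to its left and positive slope just to its right. It therefore contains a point where $G$ has negative bend, that is, where $\beta>\alpha$. The noncompact components have at most two boundary points in total. Consequently

$$
\#\{K\in E:u>\alpha\}\le2+2\,\#\{K\in E:\beta>\alpha\}.
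$$

Applying (4) and (5) on $E$, and (3) outside $E$, we obtain

$$
\sum_{K>0}\bar\omega(u,\alpha)\le\sqrt2\,\Psi(A_i,B_i)+2.
$$

Now $U_i$ is the minimum of a constant and the nondecreasing function $\tilde U$. So, except at one point at most, its bend is $u$ or $0$. Likewise, except at one point at most, the bend of $W_i$ is $\alpha$ or $0$. Each exceptional point contributes at most $1+\sqrt2$ to $\Psi(U_i,W_i)$, and every other point contributes at most $\bar\omega(u,\alpha)$. Since $2+2(1+\sqrt2)<7$, this proves (7).

**The bound in terms of depth.** By (6), (7) and induction,

$$
\Psi(U_i,W_i)\le7\sum_{j\text{ in the subtree of }i}2^{(\operatorname{depth}(j)-\operatorname{depth}(i))/2}.\tag{8}
$$

Every breakpoint of either function in a pair contributes at least $1$ to $\Psi$. Therefore

$$
N\le\Psi(A_0,B_0)\le\frac7{\sqrt2}\sum_{j=1}^d2^{\operatorname{depth}(j)/2},
$$

and $7/\sqrt2<5$.

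Summing (8) over $i$ gives a geometric series for each $j$. So all the functions in (1) have $O(2^{H/2}d)$ pieces in total. Store each function as a sorted list of bends. Minima take linear time, and each sum merges at most $d$ sorted lists. This gives the running time.

**The bound in terms of $d$ alone.** Consider problems on rooted trees with at most $n$ nodes and states $\{0,1,a\}$, where node and edge costs are affine in $K$ or identically infinite, and every child of a node in state $0$ has state $0$. Our problem has this form after node $0$ is removed, with one tree for each of its children. Let $b(n)$ be the largest number of breakpoints of such a problem, counting an infeasible problem as having none.

Put $\gamma=\log_25$. We show that $b(n)\le2n^\gamma$. This suffices, because $\gamma>1$ and the sizes of the trees sum to $d$. Clearly $b(0)=0$ and $b(1)\le2$.

For $n\ge2$, remove a centroid $v$. The remaining components have sizes $n_j\le n/2$ with sum at most $n-1$. Let $n_0$, possibly zero, be the size of the component above $v$. Fixing the state of $v$ makes the components independent. In state $0$, the components below $v$ have only one assignment each and contribute no breakpoints.

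A minimum of concave piecewise affine functions has at most as many pieces as they have in total. Hence the number of breakpoints is at most $2+b(n_0)+2\sum_{j\ge0}b(n_j)$. By induction this is at most

$$
2+2(n/2)^\gamma+4(n/2)^{\gamma-1}(n-1)=2+10(n/2)^\gamma-4(n/2)^{\gamma-1}\le2n^\gamma.\qquad\square
$$

## B. Proof of Theorem 2

Let $L=\lceil12/(1-\kappa)\rceil$ and $K_*=\kappa/(3L)$. We use parameters $(\delta,q)$ in the open rectangle

$$
D=\Big(\frac1{3L},\frac1{14}\Big)\times\Big(0,\min\{\kappa,\tfrac12\}\Big).
$$

Throughout, $0<K\le K_*$, so that $K<\kappa\delta$. We first describe two subtrees. Each hangs below a node of probability $1$, and its top node has weight $c$.

**The $q$-leaf.** This is a single leaf of probability $q$. By (1),

$$
U=cq<\kappa c,\qquad U-W=c(1-\kappa)q.\tag{9}
$$

**The $\delta$-branch.** Put $m=\frac12+\delta$. Take a downward path $g_1,g_2,g_3,g_4$ with probabilities $m,m,m/2,0$. Give $g_1$ a second child $g_5$, a leaf of probability $\frac12-3\delta$. The sibling weight of $g_1$ is $c$, and that of each other node is $c/2$.

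We evaluate (1) from the bottom. First, $U_{g_4}=W_{g_4}=0$. Since $K<\frac12$, we get $U_{g_3}=cmK/2$. Since $B_{g_2}\ge0$ and $mK<2\kappa\delta$,

$$
U_{g_2}=\tfrac c2\,mK,\qquad W_{g_2}=\tfrac c2\big(\kappa(\tfrac12-\delta)+mK\big).
$$

Since $\delta<1/14$,

$$
U_{g_5}=\tfrac c2\min\{\tfrac12-3\delta,\,4\delta\}=2c\delta,\qquad W_{g_5}=\tfrac c2\,\kappa(\tfrac12-3\delta).
$$

Adding these,

$$
A_{g_1}=c\big(2\delta+\tfrac{mK}2\big),\qquad B_{g_1}=c\big(\kappa(\tfrac12-2\delta)+\tfrac{mK}2\big).
$$

As $A_{g_1}\ge2\kappa c\delta$, we have $W_{g_1}=\kappa cm$. The first two options for $U_{g_1}$ are at least $cm>c/2$. The third is

$$
c\big((1+\tfrac m2)K+\kappa(\tfrac12-2\delta)\big)<\kappa c/2,
$$

so it is the minimum. Thus

$$
U_{g_1}<\kappa c,\qquad U_{g_1}-W_{g_1}=c\big((\tfrac54+\tfrac\delta2)K-3\kappa\delta\big).\tag{10}
$$

**The hierarchy.** Make $\rho$ the only child of node $0$, and give every node of $S$ probability $1$. Give each leaf of $S$ one dummy child of probability $0$, for which $U=W=0$. Let $n_v\ge1$ be the number of children that $v\in S$ now has. Attach to $v$ a further $4Ln_v$ copies of the $\delta_v$-branch and $Ln_v$ copies of the $q_v$-leaf, where $(\delta_v,q_v)\in D$ will be chosen below.

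The probabilities are valid and the height is $t+5$. As $\sum_vn_v\le2n$, there are at most $C_1n$ nodes, with $C_1=42L+2$. The shape of the hierarchy does not depend on the weights $w_v$.

Each child of $v$ has weight $c_v/((5L+1)n_v)$. By (9) and (10), the sum of $U-W$ over the children of $v$ outside $S$, minus $Kc_v$, equals

$$
\frac{c_v}{5L+1}\Big((2L\delta_v-1)K+L(1-\kappa)q_v-12L\kappa\delta_v\Big).\tag{11}
$$

This vanishes identically in $K$ at

$$
\delta_v=\frac1{2L},\qquad q_v=\frac{6\kappa}{L(1-\kappa)}\le\frac\kappa2,
$$

which is a point of $D$. The map from $(\delta_v,q_v)$ to the slope and intercept of (11) is an invertible affine map. Hence, for a sufficiently small common $\varepsilon>0$, we can choose every $(\delta_v,q_v)\in D$ so that (11) equals $\varepsilon w_v(K)$.

**The recursion on $S$.** We claim that $A_v<\kappa c_v$ for every $v\in S$. A child $j$ outside $S$ satisfies $U_j<\kappa c_j$, by (9), by (10), or because it is a dummy. A child $j\in S$ satisfies $U_j\le A_j<\kappa c_j$ by induction. The weights of the children sum to $c_v$, which proves the claim.

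Put $G_v=A_v-B_v-Kc_v$. By the claim, (1) reduces on $S$ to

$$
W_v=A_v,\qquad U_v=\min\{A_v,\ Kc_v+B_v\}=A_v-(G_v)_+ .
$$

Together with (11), this gives

$$
G_v=\varepsilon w_v-\sum_{u\in S:\ \pi(u)=v}(G_u)_+ .
$$

Comparing with (2), we get $G_v=\varepsilon F_v$.

The least costs with $f_\rho=0$, $f_\rho=1$ and $f_\rho=a$ are therefore $c_\rho$, $A_\rho$ and $A_\rho-\varepsilon F_\rho$, respectively. Since $A_\rho<c_\rho$, the theorem follows. $\square$

## C. Proofs of Theorem 3 and Corollary 1

Say that a rooted tree *realizes* a function $Z(K)$ if both $Z$ and $-Z$ arise as its root value in (2), for suitable affine weights. It then realizes $\lambda Z+\tau$ for all reals $\lambda,\tau$: scale the weights for the appropriate sign by $|\lambda|$, and add $\tau$ at the root. A single node realizes every affine function.

Let $\sigma(z)=\max(-1,\min(1,z))$.

**Lemma 1.** *Suppose that $S_1,\dots,S_r$ realize $Z_1,\dots,Z_r$. Join a new root to the root of each $S_j$ by a path of two edges. The resulting tree realizes $\sum_js_j\,\sigma(\lambda_jZ_j+\tau_j)$ for all reals $s_j,\lambda_j,\tau_j$.*

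*Proof.* As $\sigma$ is odd, we may assume that $s_j\ge0$. Give the root of $S_j$ the value $s_j(\lambda_jZ_j+\tau_j+1)$. Give its new parent the weight $2s_j$, and give the new root the weight $\sum_js_j$. The identity

$$
\big(2-(z+1)_+\big)_+=1-\sigma(z)
$$

shows that the root has the required value. The negative of this value has the same form, so it is obtained too. $\square$

Call a continuous function an *$M$-fold* on an interval if it takes the values $\pm1$ alternately at $M+1$ increasing points, the first and last being the endpoints.

If $Z$ is an $M$-fold on an interval and $\Phi$ is an $m$-fold on $[-1,1]$, then $\Phi\circ Z$ is an $mM$-fold. Indeed, by the intermediate value theorem, between two consecutive points of $Z$ we can find preimages of the $m+1$ points of $\Phi$, in increasing or decreasing order.

We start from a single node realizing $Z_0(K)=4K/K_*-3$, which is a $1$-fold on $[K_*/2,K_*]$. By Theorem 2, an $n$-node tree realizing an $M$-fold on this interval gives a hierarchy with at most $C_1n$ nodes in which one node oscillates $M$ times.

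**Part (a).** For $r\ge2$ and $m=2r-1$, let

$$
\Phi_r(z)=m\,\sigma(z)-2\sum_{j=1}^{r-1}\sigma(mz+m+1-4j).
$$

At $z=-1+2i/m$, with $0\le i\le m$, the $j$-th term of the sum is $1$ if $i\ge2j$ and $-1$ otherwise. So

$$
\Phi_r(z)=2i-m-2\big(2\lfloor i/2\rfloor-(r-1)\big)=(-1)^{i+1}.
$$

Thus $\Phi_r$ is a $(2r-1)$-fold on $[-1,1]$.

By Lemma 1, composing with $\Phi_r$ changes the size of the tree from $n$ to $r(n+1)+1$ and adds $2$ to its height. After $\ell$ compositions, a tree of height $2\ell$ realizes a $(2r-1)^\ell$-fold. Its size is at most $\frac{2r}{r-1}r^\ell\le4r^\ell$.

Take $C=4C_1$, $\ell=\lfloor(H-5)/2\rfloor$ and $r=\lfloor(d/C)^{1/\ell}\rfloor$. The resulting hierarchy has at most $d$ nodes and height at most $H$. The assumption $d\ge CH^{H/2}$ gives $r\ge H\ge2\ell$. By Bernoulli's inequality and $\ell\ge H/2-3$,

$$
(2r-1)^\ell=2^\ell(r+1)^\ell\Big(1-\frac3{2r+2}\Big)^\ell\ge2^\ell\cdot\frac dC\cdot\frac14\ge\frac{2^{H/2}d}{32C}.
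$$

**Part (b).** Define the odd functions

$$
P(z)=3\sigma(z/9)-\tfrac53\sigma(2z),\qquad Q(z)=\tfrac53\sigma(z)-\tfrac32\sigma(z/9),
$$

$$
\Gamma(z)=9\sigma(P(z))+12\sigma(Q(z))-12\sigma(z/6).
$$

Direct evaluation gives the following values.

| $z$ | $1/2$ | $1$ | $2$ | $4$ | $6$ | $8$ | $9$ |
|---|---|---|---|---|---|---|---|
| $9\sigma(P(z))$ | $-9$ | $-9$ | $-9$ | $-3$ | $3$ | $9$ | $9$ |
| $12\sigma(Q(z))$ | $9$ | $12$ | $12$ | $12$ | $8$ | $4$ | $2$ |
| $-12\sigma(z/6)$ | $-1$ | $-2$ | $-4$ | $-8$ | $-12$ | $-12$ | $-12$ |
| $\Gamma(z)$ | $-1$ | $1$ | $-1$ | $1$ | $-1$ | $1$ | $-1$ |

By oddness, $\Gamma$ alternates on these seven points together with their negatives. Hence $z\mapsto\Gamma(9z)$ is a $13$-fold on $[-1,1]$.

If $Z$ is realized with $n$ nodes, Lemma 1 realizes $P(9Z)$ and $Q(9Z)$ with $2n+3$ nodes each. A second application realizes $\Gamma(9Z)$ with

$$
1+2(2n+4)+(n+1)=5n+10
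$$

nodes. After $\ell$ compositions, a tree with $\frac72\,5^\ell-\frac52\le4\cdot5^\ell$ nodes realizes a $13^\ell$-fold. Taking $\ell=\lfloor\log_5(d/C)\rfloor$ gives at least $(d/C)^{\log_513}/13$ oscillations. $\square$

**Corollary 1.** Consider the tree of part (b) itself. At the $13^\ell+1$ alternating points, its root belongs alternately to all and to none of the maximum-weight independent sets. The argument after Definition 2 gives at least $13^\ell$ breakpoints.

For closures, order the nodes by placing each node of odd depth below its neighbors. Complementing membership on the nodes of odd depth is a bijection from independent sets to downsets. If we also negate the weights of these nodes, the objective changes by an affine function that does not depend on the set. The breakpoints are therefore the same. $\square$

## D. Proof of Theorem 4

Let $\varphi_1,\dots,\varphi_m$ be minima of finitely many affine functions on $\mathbb R^p$. A *joint piece* is a tuple of affine functions $(l_1,\dots,l_m)$ such that $\varphi_i=l_i$ for all $i$ on a common nonempty open set. Let $M(\varphi_1,\dots,\varphi_m)$ be the number of joint pieces.

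The next lemma is a form of the principle that large Minkowski sums are controlled by their small subsums (Weibel, 2012; Montúfar et al., 2022). We give a direct proof that needs no general position assumption.

**Lemma 2.** *If $m\ge p$, then*

$$
M(\varphi_1,\dots,\varphi_m)\le\sum_{I\subseteq\{1,\dots,m\},\ |I|=p}M\big((\varphi_i)_{i\in I}\big).
$$

*Proof.* For each joint piece, choose a witness point at which every $l_i$ is strictly smaller than all other pieces of $\varphi_i$. Such a point exists because finitely many hyperplanes cannot cover an open set.

Let $D(i,l)$ be the convex hull of the witnesses of the joint pieces whose $i$-th entry is $l$. It is compact, and it lies in the convex set where $l$ is the unique smallest piece of $\varphi_i$. For fixed $i$, the sets $D(i,l)$ are therefore pairwise disjoint.

Given a joint piece, let $z$ be the lexicographically least point of the nonempty compact set $\bigcap_iD(i,l_i)$. The points lexicographically smaller than $z$ form a convex set $E$, and $E\cap\bigcap_iD(i,l_i)$ is empty.

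By Helly's theorem for finite families of convex sets in $\mathbb R^p$, some $p+1$ of these $m+1$ sets have empty intersection. One of them must be $E$. So there is a set $I$ of $p$ indices such that $z$ is the least point of $\bigcap_{i\in I}D(i,l_i)$.

The pair $(I,(l_i)_{i\in I})$ determines $z$. By disjointness, $z$ determines the entire joint piece. Since $(l_i)_{i\in I}$ is a joint piece of $(\varphi_i)_{i\in I}$, the bound follows. $\square$

Let $J(n)$ be the largest number of joint pieces of $p$ value functions, each coming from a feasible $k$-state problem on a forest with at most $n$ nodes. The empty forest has value $0$, so $J(0)=1$.

Every nonempty forest with at most $n$ nodes has a node whose removal leaves components of size at most $n/2$. These components can be collected into three groups, possibly empty, each of size at most $n/2$. To do so, merge the two smallest groups as long as there are at least four.

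Fixing the state $s$ of the removed node turns its incident edge terms into node terms. So each of our $p$ value functions can be written as

$$
\varphi_i=\min_s\big(l_{is}+\varphi_{is1}+\varphi_{is2}+\varphi_{is3}\big).
$$

Here $s$ ranges over at most $k$ feasible states, $l_{is}$ is affine, and each $\varphi_{isj}$ is the value of a forest with at most $\lfloor n/2\rfloor$ nodes. Pad the list of the $\varphi_{isj}$ with zero functions to length $3kp$. By Lemma 2, it has at most $\binom{3kp}{p}J(\lfloor n/2\rfloor)$ joint pieces.

Take a joint piece of $\varphi_1,\dots,\varphi_p$. Shrink its open set until all the $\varphi_{isj}$ are affine on it and each of the $p$ minima is attained by one state throughout. The joint piece is then determined by a joint piece of the $\varphi_{isj}$ and by $p$ states. Hence

$$
J(n)\le k^p\binom{3kp}{p}J(\lfloor n/2\rfloor)\le(3ek^2)^p\,J(\lfloor n/2\rfloor).
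$$

The argument reaches $0$ after at most $\log_2(2n)$ steps, so

$$
J(n)\le(2n)^{p\log_2(3ek^2)}.\tag{12}
$$

This also bounds the number of pieces of a single value function. For the Ha-loss, the table in Section 2 defines a problem with $n=d$ and $k=3$, and $\log_2(27e)<7$. $\square$

## E. Proofs of Corollaries 2 and 3

**Corollary 2.** Take a tree decomposition of the cover graph with at most $n$ bags, each of size at most $t+1$. The state of a bag is the set of its elements that belong to the downset. Infinite costs enforce the cover relations within each bag and agreement between adjacent bags. Charge the negated weight of each element to one bag containing it. Theorem 4 then applies with $k=2^{t+1}$.

For the second statement, write the formula as a binary tree with $2n-1$ nodes. Each node is inactive or active, and an active union node also selects one of its two children, so three states suffice. The root is active. Any other node is active exactly when its parent is an active sum node, or an active union node that selects it. An active leaf with point $v$ costs $\langle\theta,v\rangle$.

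The value of this problem is the minimum of $\langle\theta,\cdot\rangle$ over the polytope, and its pieces correspond to the vertices. Theorem 4 with $k=3$ gives the bound. $\square$

**Corollary 3.** Fix $s\ge p$ inputs and a parameter $\theta$. By the tie-breaking rule, the affine cost functions of the $s$ decoded predictions remain optimal at

$$
\theta+(\eta_1,\ \eta_1\eta_2,\ \dots,\ \eta_1\cdots\eta_p)
$$

for all sufficiently small $\eta_1,\dots,\eta_p>0$. These points form an open set. So the cost functions form a joint piece of the $s$ value functions, and this joint piece determines the predictions through the fixed order.

By Lemma 2 and (12), at most $(es/p)^p(2d)^{7p}$ lists of predictions occur as $\theta$ varies. Shattering $s$ examples therefore requires

$$
2^{s/p}\le e\,(s/p)\,(2d)^7,
$$

which gives $s=O(p\log(2d))$.

For the lower bound, take the tree built from $\ell$ compositions with $\Phi_2$ in Supplement C. The map $\Phi_2$ sends $[-1,1]$ into itself. Replacing any composition by $z\mapsto\sigma(z)+0\cdot\sigma(z)$ leaves the shape of the tree unchanged. On $[K_*/2,K_*]$, this one tree therefore realizes $\Phi_2^{\circ j}\circ Z_0$ for every $j=0,\dots,\ell$.

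The map $\Phi_2$ sends each of $[-1,-\frac13]$ and $[\frac13,1]$ onto $[-1,1]$. Choosing preimages successively shows that these $\ell+1$ functions take every pattern of strict signs as $K$ varies.

Theorem 2 now supplies $\ell+1$ valid probability vectors on one hierarchy with at most $4C_12^\ell$ nodes. Assign them to $\ell+1$ inputs. The criterion $\Lambda(f,y)=1_{\{f_\rho=a\}}$ shatters these inputs. Taking $\ell=\lfloor\log_2(d/(4C_1))\rfloor$ completes the proof. $\square$
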